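# Approximating the Steiner tree dominant may require coefficients of order √n

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how well the dominant of the Steiner tree polytope is approximated by its valid inequalities with small coefficients. The generalized Steiner partition inequalities form the 0–1 case. Fix $k\ge 3$ and $\rho<72(k-1)/(65k-58)$. We show that there is $\gamma>0$ such that, for all large $n$, some instance with $n$ nodes and $k$ terminals has integrality gap at least $\rho$ when all valid inequalities with integer coefficients at most $\gamma\sqrt n$ are imposed. One may take $\rho=1.05$ for three terminals and $\rho=1.1$ for seventeen. The gap remains if we add the directed cut relaxation and all inequalities lifted from graphs with at most $\gamma\sqrt n$ nodes, and then perform $\gamma\sqrt n$ rounds of Chvátal–Gomory cuts. The order $\sqrt n$ is exact for these instances, and coefficients of order $n/\varepsilon$ give gap at most $1+\varepsilon$ on every graph. We also show that separating the generalized Steiner partition inequalities is NP-hard.

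*Keywords:* Steiner tree; Dominant; Partition inequality; Integrality gap; Chvátal–Gomory closure

## 1. Introduction

Let $G=(V,E)$ be a connected graph with nonnegative edge weights, and let $S\subseteq V$ be a set of *terminals*. The *Steiner tree problem* asks for a lightest tree containing $S$. It amounts to linear optimization over the dominant $\mathrm{DSTP}(G,S)$ of the Steiner tree polytope.

Much of the work on this polyhedron concerns combinatorial inequalities with small coefficients. Chopra and Rao [6,7] introduced the Steiner partition, odd hole, wheel, bipartite and anti-hole inequalities. Didi Biha, Kerivin and Mahjoub [11] unified these as the *generalized Steiner partition inequalities*, which imply every valid inequality with 0–1 coefficients. They left open how useful this class is in a cutting plane method, and suggested that its separation is NP-hard.

Goemans [14] obtained facets with large coefficients by projection, so small coefficients cannot give an exact description. A cutting plane method, however, needs only a good bound. One may hope that coefficients up to some $K=K(\varepsilon)$ always give the optimum within a factor $1+\varepsilon$. Hardness of approximation does not rule this out. Indeed, these inequalities solve exactly every instance with integer weights at most $K$.

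In this paper we show that this hope fails, even with three terminals. Put
$$\rho_k=\frac{72(k-1)}{65k-58}.$$
For fixed $k\ge3$ and $\rho<\rho_k$, we construct instances with $n$ nodes and $k$ terminals on which coefficients of order $\sqrt n$ are needed to bring the gap below $\rho$ (Theorem 5.3). Here $\rho_3=144/137$, and $\rho_k$ increases to $72/65$. The graphs can be taken complete or with $O(n)$ edges. The same instances show that no finite list of facets, closed under lifting by contraction, gives a gap close to 1. They also show that $\Omega(\sqrt n)$ rounds of Chvátal–Gomory cuts may be needed to do so. All this happens although the problem is polynomially solvable for fixed $k$ [12].

The proof has two parts. First, we replace three crossing families of paths by a thin lattice. Up to small errors, the lattice has at least their capacity across every cut and only $5/6$ of their weight. Second, we show that inequalities with small coefficients cannot detect the replacement. To be violated, such an inequality would have to give length zero to almost all edges of the lattice. The distances to the terminals would then vary only on a sparse set, and we prove that on such a set they behave like cuts.

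Related work can be found in [3–5,8,9,16,19]. The gap of the directed cut relaxation is less than 2 [3], and at most $1.898$ [16]. Vicari [19] proved that it is at least $6/5$, using the simplex embeddings of Chakrabarty et al. [4]. We also place our nodes in a simplex. Conforti and Kaibel [8] showed that the facets of the Steiner *cut* dominant have coefficients bounded by a function of $k$. By our result, the analogous statement for trees fails even approximately. Debgupta et al. [9] study length tests with bounded coefficients for directed multiflows.

The closest result that we know is due to Chen and Tan [5]. They show that contraction-based flow sparsifiers of bounded size for six terminals can lose a factor $1+10^{-18}$. The idea of using three-dimensional $\ell_\infty$ geometry as an obstacle to contraction is theirs. The sources of our analytic tools are given in Section 3.

In the next section we relate small coefficients to other families of cutting planes. In Section 3 we prove an inequality for maps with sparse gradients. Section 4 describes the graphs, and Section 5 contains the main theorem. Section 6 gives concluding remarks. We end this section with notation.

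We write $n=|V|$, $k=|S|$ and $a(F)=\sum_{e\in F}a(e)$. The incidence vector of $F\subseteq E$ is $x^F$. For $a\ge0$, let $\tau(a)$ be the minimum of $a(T)$ over all Steiner trees $T$. Thus $a^Tx\ge\alpha$ is valid for $\mathrm{DSTP}(G,S)$ if and only if $a\ge0$ and $\alpha\le\tau(a)$. The *gap* of a relaxation $P$ for weights $w$ is $\tau(w)/\min\{w^Tx\mid x\in P\}$. Our metrics may vanish between distinct nodes, and a metric on $V$ is also regarded as a vector on $E$.

For an integer $K\ge1$, a vector is *$K$-bounded* if its entries lie in $\{0\}\cup[1,K]$. This includes all vectors with entries in $\{0,1,\dots,K\}$. Let
$$P_K(G,S)=\{x\ge0\mid a^Tx\ge\tau(a)\text{ for every $K$-bounded }a\}.$$
This is a rational polyhedron, because the $K$-bounded vectors $a$ with a given support, paired with the numbers $0\le\alpha\le\tau(a)$, form a rational polytope.

For a partition $\pi$ of $V$, let $\delta(\pi)$ be the set of edges between different classes. Let $G_\pi$ be obtained by shrinking each class to a node, and let $S_\pi$ be the set of classes meeting $S$. An inequality valid for $\mathrm{DSTP}(G_\pi,S_\pi)$ *lifts* to $G$ with coefficient 0 outside $\delta(\pi)$. Let $L_r(G,S)$ be the set of $x\ge0$ satisfying all inequalities lifted from partitions with at most $r$ classes.

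Finally, fix a root in $S$. The *directed cut relaxation* $\mathrm{DCUT}(G,S)$ consists of the vectors $x$ for which there are arc capacities $y\ge0$ such that $y(u,v)+y(v,u)=x(uv)$ for every edge, and $y(\delta^-(U))\ge1$ for every $U$ that meets $S$ and avoids the root. We omit $(G,S)$ when it is clear.

## 2. Inequalities with bounded coefficients

The generalized Steiner partition inequality of $\pi$ is $x(\delta(\pi))\ge\tau_\pi$, where $\tau_\pi$ is the least number of edges in a Steiner tree of $G_\pi$ [11]. If every class meets $S$, then $\tau_\pi=|\pi|-1$ and we have a Steiner partition inequality.

**Proposition 2.1.** *The polyhedron $P_1$ is given by the nonnegativity and generalized Steiner partition inequalities. If $G$ is complete, the nonnegativity and Steiner partition inequalities suffice.*

**Proof.** Let $a$ be a 0–1 vector, and let $\pi$ consist of the components formed by the edges with $a(e)=0$. Then $x^{\delta(\pi)}\le a$ and $\tau(a)=\tau_\pi$. This proves the first statement.

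If $G$ is complete, then $\tau_\pi=|S_\pi|-1$ for every $\pi$. Merge all classes that miss $S$ into a class that meets $S$. This gives a Steiner partition inequality with the same right-hand side and no larger coefficients. □

Separation of the Steiner partition inequalities is NP-hard [15]. Extending a vector by zeros to the complete graph does not change which of them it violates. This confirms the suggestion made in [11].

**Corollary 2.2.** *The separation problem for the generalized Steiner partition inequalities is NP-hard.*

We next compare $P_K$ with the lifted inequalities.

**Proposition 2.3.** *If $K\ge r$ and $x\in P_K$, then $\frac{K}{K-r+1}\,x\in L_r$. In particular, $P_K$ has gap at most $1+\varepsilon$ whenever $K\ge(1+1/\varepsilon)n$.*

**Proof.** Let $a^Tx\ge\alpha$, with $\alpha>0$, be lifted from $G_\pi$, where $|\pi|\le r$. Put
$$a'(e)=\lfloor K\min(a(e),\alpha)/\alpha\rfloor .$$
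Every Steiner tree of $G$ contains the edges of a Steiner tree of $G_\pi$, and the latter has at most $r-1$ edges. Hence $\tau(a')\ge K-r+1$. It follows that $(K/\alpha)\,a^Tx\ge a'^Tx\ge K-r+1$. For the second statement, note that $L_n=\mathrm{DSTP}$. □

The *Chvátal–Gomory closure* of a rational polyhedron $P$ is defined by all inequalities $a^Tx\ge\lceil\beta\rceil$ such that $a$ is integral and $a^Tx\ge\beta$ is valid for $P$. Let $P^{(t)}$ be its $t$-th iterate. The following scaling argument is in the spirit of Bienstock and Zuckerberg [2].

**Proposition 2.4.** *Let $P\supseteq\mathrm{DSTP}$ be a rational polyhedron and let $x\in P\cap P_K$. Then $(1+1/K)^t\,x\in P^{(t)}$ for all $t\ge0$.*

**Proof.** Put $x_t=(1+1/K)^tx$, and suppose that $x_t\in P^{(t)}$. Consider an inequality valid for $P^{(t)}$, with integral coefficient vector $a$ and right-hand side $\beta$. Let $b=\lceil\beta\rceil$. As DSTP is integral, it is contained in $P^{(t)}$. Thus $a\ge0$ and $b\le\tau(a)$, and we may assume that $b\ge1$.

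If $b\le K$, then $a'=\min(a,b)$ is $K$-bounded and $\tau(a')\ge b$. Hence $a^Tx_{t+1}\ge a'^Tx\ge b$. If $b\ge K+1$, then $a^Tx_{t+1}\ge(1+1/K)(b-1)\ge b$. □

Our points of $P_K$ will be obtained by comparison with a point of the dominant.

**Lemma 2.5.** *Suppose that the terminals are pairwise adjacent. Let $\hat x\in\mathrm{DSTP}$ and $x\ge0$ satisfy $d^Tx\ge d^T\hat x$ for every $kK$-bounded metric $d$ on $V$. Then $x\in P_K\cap\mathrm{DCUT}$.*

**Proof.** Let $a$ be $K$-bounded, so that $\tau(a)\le kK$. Let $d$ be the shortest path metric of $a$, truncated at $kK$. Then $d$ is $kK$-bounded and $d\le a$ on $E$.

Every Steiner tree $T$ satisfies $d(T)\ge\tau(a)$. This is clear if an edge of $T$ has $d$-length $kK$. Otherwise it follows by replacing each edge of $T$ by a shortest path. Thus
$$a^Tx\ge d^Tx\ge d^T\hat x\ge\tau(a).$$

Now let $\hat y$ certify that $\hat x\in\mathrm{DCUT}$, and let $b(v)$ be the net inflow of $\hat y$ at $v$. Cut metrics are 1-bounded, so $|b(U)|\le\hat x(\delta(U))\le x(\delta(U))$ for all $U\subseteq V$. By Gale's theorem [13], this condition ensures a flow in $G$ with capacities $x$ and net inflows $b$. Write its value from $u$ to $v$ as $y(u,v)-y(v,u)$, where $y\ge0$ and $y(u,v)+y(v,u)=x(uv)$. Then
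$$2y(\delta^-(U))=x(\delta(U))+b(U)\ge\hat x(\delta(U))+b(U)=2\hat y(\delta^-(U)).$$
Hence $x\in\mathrm{DCUT}$. □

## 3. Maps with sparse gradients

In this section $W$ is a norm on the $3\times2$ matrices, and $\ell$ is a linear form such that
$$\ell(A)\le W(A)\quad\text{whenever }\operatorname{rank}A\le1. \tag{3.1}$$
We show that (3.1) nearly holds on average for the gradient of a bounded map, provided that this gradient vanishes outside a set of small area.

This is a quantitative relative of Alberti's rank-one theorem [1] (see also [10]), and we prove it directly. Following an idea of Stein and Weiss [17], we use the symmetry of second derivatives to compensate for a slight lack of convexity. Monotonicity along the heat flow has been used for related questions by Stolyarov [18].

We write $|A|$ for the Euclidean norm of a matrix and $|Z|$ for the area of a plane set. Let $H_t$ be the heat semigroup on $\mathbb R^2$, so that $\partial_tH_tu=\Delta H_tu$.

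**Lemma 3.1.** *Let $0<\varepsilon\le1$ and $L>0$. There are $L'>L$ and a function $\Phi$ on the $3\times2$ matrices with the following properties.*

(a) *$\Phi(A)\ge\ell(A)$ if $|A|\le L$, and $\Phi(A)=W(A)+2\varepsilon|A|$ if $|A|\ge L'$.*

(b) *$0\le\Phi(A)\le C_0|A|$, where $C_0$ depends only on $W$ and $\ell$.*

(c) *$\Phi(\nabla H_tu)\le H_t(\Phi(\nabla u))$ for all $t>0$ and all compactly supported Lipschitz maps $u:\mathbb R^2\to\mathbb R^3$.*

**Proof.** Put $W_0(A)=W(A)+\varepsilon|A|$, $W_1=\max(W_0,\ell)$ and $g=W_1-W_0$. The functions $W_0$ and $W_1$ are convex. The function $g$ is $\Lambda$-Lipschitz for some $\Lambda>0$. It vanishes at 0 and outside the closed cone $\Gamma=\{\ell\ge W_0\}$. By (3.1), every nonzero matrix in $\Gamma$ has rank 2.

Call a pair $(B_1,B_2)$ of matrices *compatible* if the second column of $B_1$ equals the first column of $B_2$. For $A\ne0$, let $B^\perp$ be the component of $B$ orthogonal to $A$. If $A$ has rank 2, the only compatible pair of multiples of $A$ is $(0,0)$. By compactness, there is therefore $\kappa>0$ such that
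$$|B_1^\perp|^2+|B_2^\perp|^2\ge\kappa\,(|B_1|^2+|B_2|^2) \tag{3.2}$$
for all $A\in\Gamma\setminus\{0\}$ and all compatible pairs.

Let $\sigma=\varepsilon\kappa/(4\Lambda)$. For $L'$ large enough, there is a smooth function $\chi:\mathbb R\to[0,1]$ with $|\chi'|,|\chi''|\le\sigma$ that equals 1 up to $\log L$ and 0 from $\log L'$ on. Put $\theta(A)=\chi(\log|A|)$ and $\theta(0)=1$. Then $\theta$ is smooth, and its derivatives in a direction $B$ satisfy
$$|\partial_B\theta|\le\sigma|B|/|A|,\qquad|\partial_B^2\theta|\le2\sigma|B|^2/|A|^2 .$$
Define
$$\Phi(A)=\varepsilon|A|+W_0(A)+\theta(A)g(A).$$
This function is Lipschitz and satisfies (a) and (b).

In the sense of distributions, we have
$$\partial_B^2\Phi=\varepsilon\frac{|B^\perp|^2}{|A|}+(1-\theta)\,\partial_B^2W_0+\theta\,\partial_B^2W_1+2\,\partial_B\theta\,\partial_Bg+g\,\partial_B^2\theta .$$
The second and third terms are nonnegative by convexity. The last two terms vanish outside $\Gamma$, and their sum is at least $-4\sigma\Lambda|B|^2/|A|$. Hence (3.2) gives
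$$\partial_{B_1}^2\Phi+\partial_{B_2}^2\Phi\ge0\quad\text{for every compatible pair.} \tag{3.3}$$
Let $\tilde\Phi$ be a mollification of $\Phi$. It satisfies (3.3) at every point, and its derivatives of positive order are bounded.

Put $A_s=\nabla H_su$. For $s>0$ the pair $(\partial_1A_s,\partial_2A_s)$ is compatible, since mixed derivatives commute. As $A_s$ solves the heat equation, the chain rule gives
$$(\Delta-\partial_s)\,\tilde\Phi(A_s)=\sum_{j=1}^2\tilde\Phi''(A_s)[\partial_jA_s,\partial_jA_s]\ge0 .$$
Thus $H_{t-s}(\tilde\Phi(A_s))$ is nonincreasing for $0<s\le t$. When $s\to0$, the functions $A_s$ converge to $\nabla u$ boundedly and almost everywhere. This proves (c) for $\tilde\Phi$. The mollifications converge uniformly to $\Phi$, so (c) follows. □

**Proposition 3.2.** *Let $\Omega\subset\mathbb R^2$ be bounded and open, and let $\psi:\mathbb R^2\to[0,1]$ be smooth with compact support in $\Omega$. For every $\varepsilon>0$ there is $C$ such that, for all $M\ge0$ and all Lipschitz maps $u:\Omega\to[0,M]^3$,*
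$$\int\psi\,\ell(\nabla u)\le(1+\varepsilon)\int_\Omega W(\nabla u)+\varepsilon M+CM\,|\{\nabla u\ne0\}| .$$

**Proof.** By scaling we may assume that $M=1$. We may also assume that $\varepsilon\le1$. The constants in $O(\cdot)$ below depend only on $W$, $\ell$ and $\Omega$.

Choose a smooth function $\zeta:\mathbb R^2\to[0,1]$ with compact support in $\Omega$, equal to 1 on an open neighbourhood $\Omega'$ of the support of $\psi$. Put $\bar u=\zeta u$, extended by zero. Fix $t>0$ so small that
$$\int|H_t\nabla\psi-\nabla\psi|\le\varepsilon,\qquad(1+|\nabla\zeta|)\,H_t\psi\le\varepsilon\ \text{ outside }\Omega'.$$
Since $|\bar u|\le\sqrt3$, we have $|\nabla H_t\bar u|\le L$ for some $L$ depending only on $t$. Take $\Phi$ and $L'$ from Lemma 3.1. None of $\zeta$, $t$, $\Phi$, $L'$ depends on $u$.

Integration by parts and the symmetry of $H_t$ give
$$\int\psi\,\ell(\nabla u)=\int\psi\,\ell(\nabla\bar u)\le\int\psi\,\ell(\nabla H_t\bar u)+O(\varepsilon).$$
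By Lemma 3.1(a) and (c),
$$\int\psi\,\ell(\nabla H_t\bar u)\le\int\psi\,\Phi(\nabla H_t\bar u)\le\int(H_t\psi)\,\Phi(\nabla\bar u).$$

We bound the last integrand. On $\Omega'$ it vanishes where $\nabla u=0$, and elsewhere it is at most $W(\nabla u)+2\varepsilon|\nabla u|+C_0L'$. On $\Omega\setminus\Omega'$ it is at most $\varepsilon C_0(|\nabla u|+\sqrt3)$. Outside $\Omega$ it vanishes. Since $|A|=O(W(A))$, we obtain the statement with $C=C_0L'$ and with $O(\varepsilon)$ in place of $\varepsilon$. This suffices. □

## 4. Construction of the graphs

Fix $k\ge3$ and $0<\varepsilon<1/2$. Put $h=\lceil1/\varepsilon\rceil$, and let $N$ be a large integer. The notation $o(1)$ and $O(1/N)$ refers to $N\to\infty$ with $k$ and $\varepsilon$ fixed. We first describe a lattice that will be attached to every triple of terminals.

Let $\mathbf 1=(1,1,1)$ and $\Pi=\{z\in\mathbb R^3\mid z_1+z_2+z_3=1\}$. We identify $\Pi$ with $\mathbb R^2$ through $(z_1,z_2)$. The resulting area is invariant under permutations of the three coordinates. Put $v_i=(3e_i-\mathbf 1)/2$. Along $v_i$, the coordinate $z_i$ increases at unit rate. Let
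$$\Omega=\{z\in\Pi\mid z_i>0\text{ and }|z_i-z_j|<2/3\text{ for all }i,j\}.$$
This convex set is a triangle of area $1/2$ with a piece of area $1/27$ removed at each corner. Hence $|\Omega|=7/18$.

Shrink $\Omega$ slightly towards its centre and mollify the indicator function symmetrically. This gives a smooth function $\psi:\Pi\to[0,1]$, invariant under permutations and compactly supported in $\Omega$, with $\int\psi\ge|\Omega|/(1+\varepsilon)$. Put
$$\omega=\int(\partial_{v_i}\psi)^+=\int(\partial_{v_i}\psi)^-,\qquad\mu=\frac1\omega\int\psi .$$
These numbers do not depend on $i$.

In the area-preserving coordinates $(z_1,(z_2-z_3)/2)$, the vector $v_1$ is $(1,0)$ and $\Omega$ lies in a horizontal strip of width $2/3$. Mollification does not increase directional variation, so $\omega\le2/3$. Also, $\int\psi=-\int z_i\,\partial_{v_i}\psi\le\omega$. Thus
$$\frac7{12(1+\varepsilon)}\le\mu\le1,\qquad\frac{|\Omega|}{\omega}\le(1+\varepsilon)\mu. \tag{4.1}$$

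Write each $p\in\mathbb R^3$ as $p=Nz+y\mathbf 1$, with $z=z(p)\in\Pi$ and $y=y(p)\in\mathbb R$. The volume element is $dp=3N^2\,dz\,dy$. Triangulate $\mathbb R^3$ by the simplices
$$\operatorname{conv}\{p,\ p+e_i,\ p+e_i+e_j,\ p+\mathbf 1\},\qquad p\in\mathbb Z^3,\ i\ne j .$$
Each simplex has volume $1/6$ and has exactly one edge in each of the directions $e_1,e_2,e_3,\mathbf 1$. Call these its *main edges*. A main edge belongs to six simplices.

Consider the simplices that meet the slab $\{z\in\Omega,\ 0<y<h\}$. The *lattice* $(X,D)$ consists of their vertices and their main edges. Put $\lambda(e)=1/3$ if $e$ has direction $\mathbf 1$, and $\lambda(e)=1$ otherwise.

The cubes $p+[0,1]^3$, $p\in X$, have disjoint interiors. On these cubes $-1\le y\le h+2$, and $z$ is within $O(1/N)$ of $\Omega$. Each node is the lower end of at most one edge in each direction. Therefore
$$\lambda(D)\le\tfrac{10}3|X|\le10N^2(h+3)(|\Omega|+o(1)). \tag{4.2}$$

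For $f:X\to\mathbb R$, let $\bar f$ be its extension that is affine on each simplex. Define vectors $\alpha_i,\beta_i$ on $X$ by requiring, for all $f$,
$$\sum_p\alpha_i(p)f(p)=\frac1{\omega h}\int_0^h\!\!\int_\Omega\bar f(Nz+y\mathbf 1)\,(\partial_{v_i}\psi)^+(z)\,dz\,dy,$$
and the same identity for $\beta_i$ with $(\partial_{v_i}\psi)^-$. Both are probability vectors. Taking $f(p)=z_i(p)$ and integrating by parts gives
$$\sum_p(\alpha_i(p)-\beta_i(p))\,z_i(p)=-\mu. \tag{4.3}$$

**Lemma 4.1.** *There is $C_1>0$, independent of $N$, with the following property. Let $a:D\to\{0\}\cup[1,\infty)$. Let $f_1,f_2,f_3:X\to[0,M]$ satisfy $|f_i(p)-f_i(q)|\le a(pq)$ for all $i$ and all $pq\in D$. Then*
$$\sum_{i=1}^3\sum_p(\alpha_i(p)-\beta_i(p))f_i(p)\le\Big(1+\varepsilon+\frac{C_1M}N\Big)\frac{\lambda^Ta}{2\omega Nh}+\varepsilon M .$$

**Proof.** For a $3\times2$ matrix with rows $A_1,A_2,A_3$, put
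$$\ell(A)=-\sum_iA_iv_i,\qquad W(A)=\max_i\sum_j|A_iv_j| .$$
Then $W$ is a norm. If the rows are multiples $A_i=c_i\nu$ of one row $\nu$, then $\ell(A)\le\max_i|c_i|\sum_j|\nu v_j|=W(A)$. So (3.1) holds.

For $0<y<h$, let $u^y:\Omega\to[0,M]^3$ have coordinates $u^y_i(z)=\bar f_i(Nz+y\mathbf 1)$. After integration by parts, the left-hand side of the lemma equals
$$\frac1{\omega h}\int_0^h\!\!\int\psi\,\ell(\nabla u^y)\,dz\,dy. \tag{4.4}$$

We use the following form of Hlawka's inequality. If $\nu_1,\nu_2,\nu_3$ are real numbers with mean $\bar\nu$, then
$$\sum_j|\nu_j-\bar\nu|\le\sum_j|\nu_j|+|\bar\nu|. \tag{4.5}$$
To check it, assume by symmetry that $\bar\nu\ge0$. Some $\nu_j$ is at least $\bar\nu$, and its term equals $|\nu_j|-\bar\nu$. Each of the other two terms is at most $|\nu_j|+\bar\nu$.

Let $(\nu_1,\nu_2,\nu_3)$ be the gradient of $\bar f_i$ on a simplex. The differences of $f_i$ along the main edges are $\nu_1,\nu_2,\nu_3$ and $3\bar\nu$. Moreover, $\partial_{v_j}u_i^y=\frac{3N}2(\nu_j-\bar\nu)$. By (4.5), on this simplex we have
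$$W(\nabla u^y)\le\frac{3N}2\sum_{e\text{ main}}\lambda(e)a(e).$$
Integrating and summing over the simplices gives
$$\int_0^h\!\!\int_\Omega W(\nabla u^y)\,dz\,dy\le\frac1{3N^2}\cdot\frac{3N}2\,\lambda^Ta=\frac{\lambda^Ta}{2N}. \tag{4.6}$$

If $a$ vanishes on the main edges of a simplex, then all the $\bar f_i$ are constant on it. At most $3\lambda^Ta$ edges have $a(e)\ne0$, because each such edge has $a(e)\ge1$. The simplices containing a given main edge have total volume 1. Hence
$$\int_0^h|\{\nabla u^y\ne0\}|\,dy\le\frac{\lambda^Ta}{N^2}. \tag{4.7}$$
Apply Proposition 3.2 to each $u^y$, with $\varepsilon\omega$ in place of $\varepsilon$. Substituting (4.6) and (4.7) in the resulting bound for (4.4) proves the lemma with $C_1=2C$. □

We now define a graph $G_0$ with terminals $S=\{1,\dots,k\}$. Each node $p$ gets a position $z(p)\in\mathbb R^k$ with coordinate sum 1. Terminal $i$ has position $e_i$. For a vector $\xi$ with coordinate sum 0, put
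$$\|\xi\|=\sum_i\xi_i^+=\max_{U\subseteq S}\Big|\sum_{i\in U}\xi_i\Big| .$$
The graph is built in four steps.

1. For each pair $J=\{j,l\}\subset S$, add a path $Q_J$ with $N$ edges from $j$ to $l$. Its nodes are equally spaced between $e_j$ and $e_l$. Let $F$ be the set of edges of all these paths.
2. For each triple $I\subseteq S$, add a copy $(X_I,D_I)$ of the lattice, with coordinates indexed by $I$. Positions are extended by zeros outside $I$. Let $\lambda_I$ be the copy of $\lambda$, extended by zeros. We keep the names $\alpha_i,\beta_i$ in each copy.
3. For $p\in X_I$ and $i\in I$, let $s_i(p)$ be a node of $Q_{I\setminus\{i\}}$ nearest to $z(p)-z_i(p)v_i$. Join $p$ to $s_i(p)$.
4. Join each terminal to every other node, unless they are already adjacent.

Before the last step we may add any number of Steiner nodes with position $e_1$, so as to reach a prescribed number of nodes. Without these nodes, $G_0$ has $O(N^2)$ nodes. In every case it has $O(n)$ edges. Let $G$ be any graph on the same nodes that contains $G_0$.

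To define the weights, put, for $U\subseteq S$,
$$\varphi_U(p)=\sum_{i\in U}z_i(p)+\begin{cases}-y(p)/(2N)&\text{if }p\in X_I\text{ and }|U\cap I|=1,\\ \phantom{-}y(p)/(2N)&\text{if }p\in X_I\text{ and }|U\cap I|=2,\\ \phantom{-}0&\text{otherwise.}\end{cases}$$
Let $w$ be the metric $w(p,q)=\max_U|\varphi_U(p)-\varphi_U(q)|$. Since $|y(p)|\le h+1$, we have, uniformly over all pairs,
$$w(p,q)=\|z(p)-z(q)\|+O(1/N). \tag{4.8}$$

**Lemma 4.2.** *Each path $Q_J$ has weight 1, each lattice edge has weight $1/(2N)$, and $\tau(w)\ge k-1-o(1)$.*

**Proof.** The first statement is immediate.

On $X_I$, each $\varphi_U$ is constant, or equals $\varphi_{\{i\}}$ or $1-\varphi_{\{i\}}$ for some $i\in I$. Taking $I=\{1,2,3\}$, we have
$$2N\varphi_{\{i\}}(p)=2p_i-(p_1+p_2+p_3)+N. \tag{4.9}$$
The right-hand side changes by $\pm1$ along every main edge. This proves the second statement.

Take a Steiner tree. Repeatedly delete Steiner leaves, and then suppress the Steiner nodes of degree 2. We get a tree in the complete graph with at most $2k-3$ edges and no larger weight. Orient it away from terminal 1. For each $i\ne1$, the coordinate $z_i$ rises from 0 to 1 along the path to $i$. So its positive increments over the edges of the tree sum to at least 1. Summing over $i$, the tree has length at least $k-1$ in the norm $\|\cdot\|$. Now apply (4.8). □

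## 5. The gap of $P_K(G,S)$

Let $m=\binom k2$. Choose a pair $J$ uniformly at random. For each $i\notin J$, choose $p\in X_{J\cup\{i\}}$ with probability $\alpha_i(p)$, and attach $i$ to $Q_J$ by the edge $(s_i(p),i)$. The result is a Steiner tree of $G_0$. Its expected incidence vector is
$$\hat x=\frac1m\Big(x^F+\sum_I\sum_{i\in I}\sum_{p\in X_I}\alpha_i(p)\,x^{\{(s_i(p),i)\}}\Big)\in\mathrm{DSTP}(G,S).$$

We compare $\hat x$ with a point in which the attaching edges are rerouted through the lattices. Put
$$x_I=\frac{1+2\varepsilon}{2\omega Nh}\,\lambda_I+\sum_{i\in I}\sum_{p\in X_I}\Big(\alpha_i(p)\,x^{\{(s_i(p),p)\}}+\beta_i(p)\,x^{\{(p,i)\}}\Big)$$
and
$$x^*=\frac1m\Big((1+k^3\varepsilon)\,x^F+\sum_Ix_I\Big).$$

**Lemma 5.1.** *If $K'\le\varepsilon N/C_1$, then $d^Tx^*\ge d^T\hat x$ for every $K'$-bounded metric $d$ on $V$.*

**Proof.** Put $M=\min(K',d(F))$ and $f_i(p)=\min(d(p,i),M)$. The edges of $F$ form a connected graph that contains $i$ and $s_i(p)$. Hence $d(s_i(p),i)\le M$. With the triangle inequality, this gives
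$$d(s_i(p),i)\le d(s_i(p),p)+f_i(p).$$

Fix a triple $I$. Apply Lemma 4.1 to the functions $f_i$, $i\in I$, with $a$ the restriction of $d$ to $D_I$. We have $C_1M/N\le\varepsilon$ and $f_i(p)\le d(p,i)$. Therefore
$$\sum_{i\in I}\sum_{p\in X_I}\alpha_i(p)\,d(s_i(p),i)\le d^Tx_I+\varepsilon\,d(F).$$
Summing over the triples, of which there are fewer than $k^3$, proves the lemma. □

**Lemma 5.2.** *We have $w^Tx^*\le(65k-58)/72+O(\varepsilon)+o(1)$, where the constant in $O(\varepsilon)$ depends only on $k$.*

**Proof.** By (4.8), for $p\in X_I$ and $i\in I$ we have
$$w(s_i(p),p)=z_i(p)+o(1),\qquad w(p,i)=1-z_i(p)+o(1).$$
By (4.3), these edges contribute $3(1-\mu)+o(1)$ to $w^Tx_I$. By Lemma 4.2, (4.2) and (4.1), the lattice contributes at most
$$\frac{1+2\varepsilon}{2\omega Nh}\cdot\frac{10N^2(h+3)(|\Omega|+o(1))}{2N}\le\frac52\mu+O(\varepsilon)+o(1).$$
Thus $w^Tx_I\le3-\mu/2+O(\varepsilon)+o(1)$. There are $m(k-2)/3$ triples, and $w(F)=m$. Hence
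$$w^Tx^*\le1+(k-2)(1-\mu/6)+O(\varepsilon)+o(1).$$
It remains to use $\mu\ge7/12-O(\varepsilon)$. □

We can now prove our main result.

**Theorem 5.3.** *Let $k\ge3$ and $1<\rho<\rho_k$. There is $\gamma>0$ such that, for all sufficiently large $n$, there are a graph $G_0$ with $n$ nodes and $O(n)$ edges, a set $S$ of $k$ terminals and a metric $w$ with the following property. Let $G$ be any graph on the same nodes that contains $G_0$, and let $K=\lfloor\gamma\sqrt n\rfloor$. Then*
$$\big(P_K(G,S)\cap L_K(G,S)\cap\mathrm{DCUT}(G,S)\big)^{(K)}$$
*has gap at least $\rho$ for the weights $w$. In particular, so has $P_K(G,S)$.*

**Proof.** Take a small $\varepsilon>0$. Without the additional nodes, the graph of Section 4 has at most $C_2N^2$ nodes, where $C_2$ depends only on $k$ and $\varepsilon$. Let $N=\lfloor\sqrt{n/C_2}\rfloor$, and add nodes to reach exactly $n$.

Put $K_1=\lfloor\varepsilon N/(kC_1)\rfloor$. By Lemmas 5.1 and 2.5, we have $x^*\in P_{K_1}\cap\mathrm{DCUT}$. Since $K_1$ is of order $\sqrt n$, we can choose $\gamma>0$ so that $1\le K\le\varepsilon K_1$ for all large $n$.

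Let $P=P_K\cap L_K\cap\mathrm{DCUT}$. Each of these relaxations is closed under increasing coordinates. By Proposition 2.3, the point $x^*/(1-\varepsilon)$ lies in $L_K$. It therefore lies in $P\cap P_{K_1}$. By Proposition 2.4,
$$x'=\frac{(1+1/K_1)^K}{1-\varepsilon}\,x^*\in P^{(K)} .$$
As $(1+1/K_1)^K\le e^\varepsilon$, Lemmas 4.2 and 5.2 give
$$\frac{\tau(w)}{w^Tx'}\ge\frac{k-1-o(1)}{(65k-58)/72+O(\varepsilon)+o(1)} .$$
This exceeds $\rho$ if $\varepsilon$ is small enough in terms of $k$ and $\rho$, and $n$ is large. □

**Remark 5.4.** The order $\sqrt n$ of the coefficients is exact for these instances. By (4.9) and (4.8), the vector $2Nw$ is integral, and its entries are at most $2N+O(1)=O(\sqrt n)$. The single valid inequality $2Nw^Tx\ge2N\tau(w)$ closes the gap completely.

**Remark 5.5.** Lemma 5.1 is linear in $d$. Hence $x^*$ also satisfies every valid inequality of the form $\sum_\pi c_\pi\,x(\delta(\pi))\ge\alpha$ with $c_\pi\ge0$. There is no restriction on the number of partitions, on the multipliers, or on how the right-hand side is obtained.

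## 6. Concluding remarks

We have shown that, for every fixed number $k\ge3$ of terminals, valid inequalities with integer coefficients $o(\sqrt n)$ leave a constant gap in the worst case. Thus no extension of the generalized Steiner partition inequalities that keeps the coefficients bounded can approximate $\mathrm{DSTP}(G,S)$ arbitrarily well on all graphs. The same holds for inequalities lifted from graphs of bounded size.

The obstacle lies in the space of edge variables. With three terminals, the directed cut relaxation with flow-balance constraints is exact and has a compact formulation with small coefficients [19]. By Theorem 5.3, approximating its projection within 5% can require coefficients of order $\sqrt n$.

Our result is asymptotic. The constant $\gamma$ given by the proof is very small, and the theorem says nothing about instances of practical size. We do not claim that $\rho_k$ is best possible.

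For general graphs and small fixed $\varepsilon$, Theorem 5.3 and Proposition 2.3 place the coefficient size needed for gap $1+\varepsilon$ between the orders $\sqrt n$ and $n$. We have not closed this range. Our construction relies on routes in independent directions that cross throughout a two-dimensional region, and resolving such a region at scale $1/K$ takes about $K^2$ nodes. This suggests the following.

**Conjecture 6.1.** *For every $k$ and $\varepsilon>0$ there is $C$ such that $P_K(G,S)$ has gap at most $1+\varepsilon$ whenever $|S|\le k$ and $K\ge C\sqrt n$.*
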